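# How Many Particles Does Mean-Field Sampling Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The stationary distribution of a McKean–Vlasov SDE is usually sampled through a system of $N$ interacting particles, which has a bias of order $1/N$. We ask how small the bias can be for *any* method that never holds more than $N$ particles, and find that it is doubly exponentially small. We consider pair interactions of arbitrary strength that are either bounded and positive semidefinite, or smooth and displacement convex. For fixed problem parameters, we give a sampler with total variation error $\varepsilon$ that holds $\log_3\log(1/\varepsilon)+O(1)$ particles and makes $O(\log(1/\varepsilon))$ queries. Conversely, $(1-o(1))\log_3\log(1/\varepsilon)$ particles are necessary in two models. One allows unlimited running time, and the other allows gradients and arbitrary noisy moves. The base $3$ comes from the pathwidth of trees.

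## 1 Introduction

Interacting diffusions and wide two-layer neural networks lead to the minimization of an energy

$$\mathcal E(\mu)=\int V\,d\mu+\frac12\iint W(x,y)\,\mu(dx)\,\mu(dy)+\int\log\mu\,d\mu$$

over probability measures on $\mathbb R^d$, where $W$ is symmetric. The minimizer $\pi$ is stationary for a McKean–Vlasov SDE, and it solves

$$\pi\propto\exp\Big(-V-\int W(\cdot,y)\,\pi(dy)\Big).\tag{1.1}$$

Kook, Zhang, Chewi, Erdogdu and Li [KZC+24] sample from $\pi$ by running a log-concave sampler on the explicit measure

$$\mu^{1:N}(x^{1:N})\propto\exp\Big(-\sum_iV(x^i)-\frac1{N-1}\sum_{i<j}W(x^i,x^j)\Big)$$

and returning one particle. They account separately for two resources: the number $M$ of queries and the number $N$ of particles. Every improvement in log-concave sampling lowers $M$. By contrast, $N$ is fixed by propagation of chaos, and their Gaussian example shows that it must be of order $1/\varepsilon$.

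That example concerns the particular measure $\mu^{1:N}$, and there are many other ways to use $N$ particles. This raises two questions. **(1)** Can a bounded number of particles reach every accuracy, given enough time? **(2)** If not, how fast must $N$ grow, and how many queries does it cost to keep $N$ minimal?

The answers come from trees. Expanding (1.1) expresses $\pi$ as a sum of integrals indexed by trees, with a point for each vertex and a factor $W$ for each edge. Accuracy $\varepsilon$ calls for trees with about $\log(1/\varepsilon)$ vertices. These points need not exist at the same time, because a point can be discarded once all of its edges have been evaluated. A tree with $s$ vertices can be swept in this way with about $\log_3s$ points, and the complete ternary tree needs that many.

### 1.1 Contributions and Organization

**A sampler with few particles.** Theorem 6 reaches error $\varepsilon$ with $\log_3\log(1/\varepsilon)+O(1)$ particles and $O(\log(1/\varepsilon))$ queries. There is no weak interaction assumption, and for bounded kernels no constant depends on $d$. The direct tree expansion can diverge for strong interactions. The main work is to construct a convergent one whose coefficients can be estimated with a bounded number of particles.

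**A matching lower bound.** Theorem 7 exhibits two smooth, weak, convex interactions that $N$ particles cannot tell apart, although their stationary distributions differ by $\exp(-O(N3^N))$. This answers (1) negatively and shows that the base $3$ is optimal.

| Method | Bias with $N$ particles | $N$ for error $\varepsilon$ |
|---|---|---|
| Marginal of $\mu^{1:N}$ [Lac22, KZC+24] | $\widetilde O(N^{-1})$ | $\widetilde O(\varepsilon^{-1})$ |
| Corrected Gibbs measure [SMFK26] | $O(N^{-2})$ | $O(\varepsilon^{-1/2})$ |
| Theorem 6 | $\exp(-\Omega(3^N))$ | $\log_3\log\frac1\varepsilon+O(1)$ |
| Lower bound, Theorem 7(i) | $\exp(-O(N3^N))$ | $\log_3\log\frac1\varepsilon-\log_3\log\log\frac1\varepsilon-O(1)$ |

*Table 1. Total variation guarantees for fixed problem parameters.*

The models are defined in §2, the ingredients are stated in §3, and the main results are in §4. All proofs are in the appendices.

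### 1.2 Related Work

**Finite-particle bias.** Sharp propagation of chaos for Gibbs measures is proved in [Lac22, KZC+24, RW24]. The closest work to ours is [SMFK26]. It removes the leading bias term at fixed $N$, for a class that also contains non-quadratic energies. Extrapolation in $N$ gives any fixed polynomial order for expectations [CST22]. Self-interacting schemes [DJL23] follow a single trajectory, but they evaluate $W$ against its past positions, which count as particles here.

**Unbiased simulation.** We use the Bernoulli factories of [NP05] and the Poisson coin from exact simulation, in the form used by [CCDR26] for sampling with stochastic queries. Tree representations of nonlinear equations go back to [Wil51, McK75]. Our warm start is entropic fictitious play, whose convergence for convex energies is known [CRW23, NOW+23].

**Searching and pebbling.** Lemmas 1 and 2 are classical facts about searching trees [Par78, EST94], which we reprove for completeness. Our hard instances adapt the parity gadgets of [CFI92], and the idea of letting an evader carry the parity defect is from [DR07]. Related results characterize graphs that have the same homomorphism counts from all graphs of bounded pathwidth [GRS22, MS22]. We turn these ideas into quantitative statements about (1.1).

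## 2 Background and Notation

The temperature is absorbed into $V$ and $W$. For a kernel $w$ and a signed measure $\xi$, write $w\xi=\int w(\cdot,y)\,\xi(dy)$ and $w[\xi]=\iint w\,d\xi\,d\xi$. The proximal Gibbs measure is $\pi_\mu\propto e^{-V-W\mu}$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz.

### 2.1 Two Settings

**Assumption 1 (Bounded convex interaction).** The function $e^{-V}$ is integrable, $W$ is positive semidefinite, and $|W|\le B$ for some $B\ge2$.

**Assumption 2 (Displacement convexity).** For some $0<\alpha\le\beta$, the functions $V$ and $W$ are $\beta$-smooth, each $V+W(\cdot,y)$ is $\alpha$-convex, and $\mu\mapsto\int V\,d\mu+\frac12W[\mu]$ is $\alpha$-displacement convex. The origin satisfies $\nabla V(0)+\nabla_1W(0,0)=0$. We set $\kappa=\beta/\alpha$ and $B=2\kappa d$.

In both settings it is standard that $\mathcal E$ has a unique minimizer, which is the unique solution of (1.1). Define

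$$\begin{aligned}
N_0&=B\log B,&\omega(x)&=1&&\text{under Assumption 1},\\
N_0&=\kappa^3\log B,&\omega(x)&=1+\sqrt{\alpha/d}\,\|x\|&&\text{under Assumption 2}.
\end{aligned}$$

The *parameters* are $B$ in the first setting and $(d,\alpha,\beta)$ in the second. The letters $c,C$ denote universal constants, and $C_*$ denotes constants that depend only on the parameters.

### 2.2 Particle Methods

A *particle method* maintains a set of *live points* in $\mathbb R^d$, initially empty. In each step it deletes any live points it wishes and then draws a new one. It may evaluate $W(x,y)$ only when each of $x,y$ is live or is the origin. Its other memory, computation and randomness are unlimited. It *uses $N$ particles* if at most $N$ points are ever live together. Its *cost* is the number of draws and evaluations.

A method that could record a point and later recreate it exactly would need only two particles. We consider two ways of excluding this.

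* A **coordinate-free** method draws from the law proportional to $e^{-V}$, or from centered isotropic Gaussians. It sees only the numbers $\|x\|$, $V(x)$ and $W(x,y)$ at permitted points. It stops almost surely and outputs a live point.
* An **$h$-diffuse** method knows $V$, sees all coordinates, and sees all derivatives of $W$ at permitted pairs. It may draw from any adaptively chosen law with density at most $h^{-d/2}$, and it may output any point.

The second class contains Langevin Monte Carlo and MALA for $\mu^{1:N}$ with step size at least $h$, implemented with at most $2N$ live points. It also allows weights, resampling and adaptation.

## 3 Technical Ingredients

### 3.1 Sweeping a Tree

A *sweep* of a tree creates each vertex once and later deletes it, in such a way that the endpoints of every edge are at some time live together. The next two lemmas are proved in §A.

**Lemma 1.** A tree with at most $s$ vertices has a sweep with at most $\log_3s+2$ live vertices.

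**Lemma 2.** Let $S_1,\dots,S_J$ be sets of at most $N$ vertices in the complete ternary tree of height $N$. There are vertices $r_j\notin S_j$ such that the path from $r_j$ to $r_{j+1}$ avoids $S_j\cap S_{j+1}$ for every $j<J$.

### 3.2 A Convergent Tree Expansion

A *routine* for a function $f$ of some live points is a coordinate-free procedure that leaves these points in place and returns a random number with mean $f$. A *sampler* instead returns a new live point with a prescribed law. Each must be the same procedure for all instances with given parameters. Uniformly over points and instances, numerical outputs must be bounded by $C_*$, and the cost must satisfy

$$\mathbb P(\text{cost}>t)\le C_*e^{-t/C_*}.$$

The *width* of a procedure is the largest number of additional live points it uses.

Let $p_k=3\cdot4^{-k-1}$ for $k\ge0$. This probability distribution has mean $1/3$.

**Proposition 3 (Subcritical expansion).** Under Assumption 1 or 2, there are a probability measure $\hat\nu$, a function $\eta$ with $|\eta|\le1$, and kernels $c_k$ such that

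$$\frac{d\pi}{d\hat\nu}=\hat Z\,e^{-2\omega-\sqrt a\,\omega\eta},\qquad \eta(x)=\sum_{k\ge0}\int c_k(x,y)\,\eta(y)^k\,\hat\nu(dy).\tag{3.1}$$

Here $\hat Z\le C$, and $a\in(0,1)$ depends only on the parameters. The measure $\hat\nu$ has a sampler. The functions $c_k/p_k$ have routines with outputs in $[-1,1]$ and with cost bounds uniform in $k$. All these procedures have width at most $CN_0$.

The proof is in §B.

### 3.3 Two Interactions That Few Particles Cannot Distinguish

Let $T$ be the complete ternary tree of height $N\ge1$, with root $o$ and $n=(3^{N+1}-1)/2$ vertices. Let $q$ be the power of two with $2n\le q<4n$. A *label* consists of a *site* in $[q]$ and three bits. We identify $n$ of the sites with the vertices of $T$ and call the others *idle*.

Fix $\tau\in\{\pm1\}$. A label at a vertex $v$ determines *spins* $s_e\in\{\pm1\}$ on the edges $e\ni v$. The first $\deg v-1\le3$ spins are read from the bits. The last is chosen so that

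$$\prod_{e\ni v}s_e=\begin{cases}\tau,&v=o,\\1,&v\ne o.\end{cases}\tag{3.2}$$

In the *label game*, a player creates and deletes particles, and each new particle receives an independent uniform label. The player is told its site. For any two simultaneously live particles and any edge $e$ containing both of their sites, the player is also told the product of their spins on $e$.

**Lemma 4 (Indistinguishability).** If at most $N$ particles are ever live together, then the law of the player's transcript does not depend on $\tau$.

We now place this game in $\mathbb R^d$. A *labelling with constant $D\ge1$* assigns to each $x$ a label, with site $v(x)$, and a value $\chi(x)\in[0,1]$, subject to three conditions.

* The function $\chi$ is smooth, with $\|\nabla\chi\|^2\le D$ and $\|\nabla^2\chi\|\le D$.
* It vanishes near the origin, and near every point at which the label is not locally constant.
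* Under the standard Gaussian, the label is uniform and independent of $\chi$, and $\mathbb P(\chi=1)\ge1/4$.

Set

$$\phi_e(x)=\chi(x)\,s_e(x)\,\mathbf 1\{v(x)\in e\},\qquad G^\tau(x,y)=\sum_e\phi_e(x)\phi_e(y).$$

Let $\mathcal C_d$ be the class of instances in which $V=\|\cdot\|^2/2$ and $W$ is smooth and positive semidefinite, with $|W|\le1$, $\|\nabla^2W\|\le1/2$ and $\nabla W(0,0)=0$. These instances satisfy Assumption 1 with $B=2$ and Assumption 2 with $(\alpha,\beta)=(1/2,1)$.

Locally, $G^\tau$ equals $\chi(x)\chi(y)$ times an integer of modulus at most $4$. Hence $\|\nabla^2G^\tau\|\le8D$, and $\theta G^\tau$ belongs to $\mathcal C_d$ for $0\le\theta\le1/(16D)$.

**Lemma 5 (Separation).** Let $\mathsf{Idle}=\{x:v(x)\text{ is idle}\}$. There is $\theta\in[0,1/(16D)]$ such that the stationary distributions $\pi^\tau$ for $W=\theta G^\tau$ satisfy

$$|\pi^+(\mathsf{Idle})-\pi^-(\mathsf{Idle})|\ge\exp\big(-C3^N(N+\log D)\big).$$

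The number $\theta$ and these two probabilities depend only on $N$, $D$ and the law of $\chi$.

Both lemmas are proved in §C.

## 4 Sampling with the Fewest Particles

The expansion (3.1) leads to the following sampler.

> **Algorithm 1.**
> 1. Delete all live points and draw $X\sim\hat\nu$.
> 2. With probability $1-e^{-\omega(X)}$, return to Step 1. Otherwise draw $J\sim\mathrm{Poisson}(2\omega(X))$.
> 3. For $i=1,\dots,J$, compute $\hat\eta_i$ as follows.
>    * Generate the shape of a Galton–Watson tree with offspring law $(p_k)$. Attach its root to an extra parent vertex, which carries $X$.
>    * Sweep the tree using Lemma 1, keeping $X$ live. Each other vertex receives an independent point from $\hat\nu$ when it is created.
>    * For each edge, run the routine for $c_k(x,y)/p_k$ once. Here $x$ is the parent's point, $y$ is the child's point, and $k$ is the child's number of children. Let $\hat\eta_i$ be the product of the outputs.
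> 4. Output $X$ with probability $\prod_{i\le J}(1-\sqrt a\,\hat\eta_i)/2$. Otherwise return to Step 1.

The shape of each tree is generated before any of its points. This is what allows the sweep to follow the best order.

**Theorem 6 (Upper bound).** Under Assumption 1 or 2, for every $\varepsilon\in(0,1/3)$, a truncation of Algorithm 1 is a coordinate-free method whose output is within $\varepsilon$ of $\pi$ in total variation. On every run, its number of particles and its cost satisfy

$$N\le\log_3\log\frac1\varepsilon+CN_0,\qquad M\le C_*\log\frac1\varepsilon .$$

If $V$ is $\beta$-smooth, the method is also $\beta^{-1}$-diffuse.

**Theorem 7 (Lower bound).** Let $\varepsilon\le10^{-3}$. Suppose that a method uses $N$ particles and has total variation error at most $\varepsilon$ on every instance in $\mathcal C_d$.

(i) If the method is coordinate-free and $d\ge2$, then $\varepsilon\ge\exp(-CN3^N)$, whatever its cost. Hence

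$$N\ge\log_3\log\frac1\varepsilon-\log_3\log\log\frac1\varepsilon-C.$$

(ii) If the method is $h$-diffuse with $h\le1$, makes at most $M$ draws, and $d\ge\log_2(M/\varepsilon)$, then

$$N\ge\log_3\log\frac1\varepsilon-\log_3\log\frac dh-C.$$

The two bounds agree up to an additive constant when $d$ and $1/h$ are polylogarithmic in $1/\varepsilon$. This regime allows $M$ to be quasi-polynomial in $1/\varepsilon$. Both theorems are proved in §D, and together they give the following.

**Corollary 8.** Fix $d\ge2$. Consider the class given by Assumption 1 with fixed $B$, or by Assumption 2 with fixed $\alpha\le1/2$ and $\beta\ge1$. As $\varepsilon\to0$, the least number of particles with which a coordinate-free method attains error $\varepsilon$ on the class is

$$(1+o(1))\log_3\log(1/\varepsilon).$$

**Example 9 (Pairwise McKean–Vlasov dynamics).** Let $W(x,y)=W_0(x-y)$ with $W_0$ even. Suppose that $V$ and $W_0$ have Lipschitz gradients and are $\alpha_V$- and $\alpha_W$-convex, with $\alpha=\alpha_V+\min(\alpha_W,0)>0$. This is the strongly convex setting of [KZC+24]. Assumption 2 holds once the origin is placed at the minimizer of $V$. So $\log_3\log(1/\varepsilon)+O(\kappa^3\log(2\kappa d))$ particles suffice. The guarantee of [KZC+24] in $\sqrt{\mathsf{KL}}$ uses $\kappa^4d/\varepsilon^2$ particles.

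**Example 10 (Two-layer networks).** For bounded neurons $f_x$ and data $(z_i,y_i)_{i\le m}$, the squared loss is $\frac12W[\mu]$ with

$$W(x,x')=\frac1m\sum_i\big(f_x(z_i)-y_i\big)\big(f_{x'}(z_i)-y_i\big).$$

With weight decay as $V$, Assumption 1 holds at every temperature. Neither bound in Theorem 6 depends on $d$ or $m$.

**Limitations.** We do not track $C_*$. Under Assumption 2, our use of rejection sampling makes it at least exponential in $d$, so the query bound improves only the dependence on $\varepsilon$. The count $N$ covers stored points and excludes scalar bookkeeping such as tree shapes. The lower bounds concern access through the kernel $W$, and the hard kernels are not translation invariant.

## 5 Conclusion

The $1/N$ bias of mean-field sampling is a property of the usual particle system. The limit imposed by holding only $N$ particles is $\exp(-3^{N+o(N)})$, and it can be reached with a number of queries logarithmic in the inverse error.

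Several questions remain. The two bounds differ by an additive $\log_3\log\log(1/\varepsilon)$, and we do not know the right dependence of the overhead $N_0$ on $B$, $\kappa$ and $d$. It would be useful to combine a small particle count with a cost polynomial in $d$ under Assumption 2. Finally, translation invariance might allow even fewer particles.

## A Sweeping and Evading on Trees

**Proof of Lemma 1.** We first find a path whose removal leaves components of size at most $s/3$. Root the tree at a centroid, so that each branch has at most $s/2$ vertices. At most two branches have more than $s/3$ vertices. Extend the path from the root into each such branch, and keep descending into a child subtree with more than $s/3$ vertices while one exists. That subtree is unique at each step, because $2s/3>s/2$.

Now walk along this path from one end. While a path vertex is live, sweep the components attached to it one after another. Then create the next path vertex and delete the current one. If $s<3$, there are no components and two live vertices suffice. Otherwise induction gives the bound $1+\log_3(s/3)+2$. ∎

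**Proof of Lemma 2.** We induct on $N$, the case $N=0$ being trivial. Call $j$ *critical* if $S_j$ consists of $N$ vertices in a single branch $T_j$ of the root. Cut the sequence into blocks after each critical index.

For each block, choose one of the three branches, avoiding $T_j$ for the critical index just before the block and for the one that ends it, whenever these exist. Throughout the block, the chosen branch contains at most $N-1$ vertices of each set. Apply the induction hypothesis inside it.

At a cut after a critical index $j$, both $r_j$ and $r_{j+1}$ lie in branches other than $T_j$. The path between them therefore avoids $T_j\supseteq S_j$. ∎

## B Construction of the Expansion

### B.1 A Common Form for the Two Settings

Under Assumption 1, let $\nu\propto e^{-V}$, $\rho=1$ and $w=W$. Under Assumption 2, let

$$w(x,y)=W(x,y)-W(x,0)-W(0,y)+W(0,0),\qquad U=V+W(\cdot,0)-V(0)-W(0,0),$$

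and take $\nu=\mathcal N(0,\frac2\alpha I)$ and $\rho(x)=e^{-U(x)+\alpha\|x\|^2/4}$. In this case $|w(x,y)|\le\beta\|x\|\|y\|$ and $\frac\alpha2\|x\|^2\le U(x)\le\beta\|x\|^2$.

In both settings, $\rho$, $\omega$ and $w$ can be evaluated at live points, and

$$|w(x,y)|\le B\,\omega(x)\omega(y).$$

For each $b>0$, both $\sup\rho e^{b\omega}$ and $1/\int\rho e^{-b\omega}d\nu$ are bounded in terms of $b$ and the parameters.

Let $\Gamma(u)$ be the probability measure proportional to $\rho e^{-u}\nu$. Then $\pi_\mu=\Gamma(w\mu)$. We also have

$$\int e^{4\omega}\,d\pi\le C.\tag{B.1}$$

This needs proof only under Assumption 2. Let $X\sim\pi$, and evaluate $\int V\,d\mu+\frac12W[\mu]$ at $\mu=\operatorname{law}(sX)$. The result is $\alpha\mathbb E\|X\|^2$-convex in $s\in[0,1]$. Its derivative is $0$ at $s=0$, and it is $d$ at $s=1$ by (1.1) and integration by parts. Hence $\mathbb E\|X\|^2\le d/\alpha$. Gaussian concentration for the $\alpha$-strongly log-concave measure $\pi$ gives (B.1).

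### B.2 Operations on Routines

We use the following result [NP05, Theorem 2 and Proposition 21]. Let $F$ be real analytic on a closed interval contained in $(0,1)$, with values in $(0,1)$. Then an $F(p)$-coin can be simulated from independent $p$-coins, and the number of tosses has an exponential tail, uniformly over $p$ in the interval.

**Lemma 11.** Suppose that $f$, $f'$ and $u/\omega$ have routines of width at most $m$.

(a) The product $ff'$ and fixed linear combinations of $f,f'$ have routines of width at most $m$.

(b) Suppose that $f$ takes values in a known compact interval, on which $F$ is real analytic and $|F|<b$. Then $F\circ f$ has a routine of width at most $m$ with outputs $\pm b$.

(c) Let $Z(u)=\int e^{2\omega}d\Gamma(u)$. The measure $e^{2\omega}\Gamma(u)/Z(u)$ has a sampler of width at most $m+1$. The quantities $Z(u)$ and $\int f(\cdot,y)\,\omega(y)^\ell\,\Gamma(u)(dy)$, for $0\le\ell\le2$, have routines of width at most $m+1$.

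**Proof.** Exponential tails are preserved under composition. Indeed, if a procedure makes $J$ calls, then

$$\mathbb P(\text{cost}>C_*t)\le\mathbb P(J>t)+\mathbb P(\text{the first $t$ calls cost more than }C_*t),$$

and Chernoff's bound controls the last term. So in each case it suffices that the number of calls has a uniform exponential tail.

For (a), combine independent runs.

For (b), let $b'$ bound the output $\hat f$ of the routine. A coin with success probability $\frac12+\hat f/(4b')$ is a $p$-coin with $p=\frac12+f/(4b')\in[\frac14,\frac34]$. Apply the cited result to obtain a coin with success probability $\frac12+F(f)/(2b)$, and return $\pm b$ accordingly.

For (c), let $b$ bound the outputs $\hat u_i$ of the routine for $u/\omega$. Choose a constant $c'>0$ such that $c'\rho e^{(b+2)\omega}\le e^{-\omega}$. Draw $Y\sim\nu$, and continue with probability $c'\rho e^{(b+2)\omega}(Y)$, rejecting otherwise. Then draw $J\sim\mathrm{Poisson}(2b\omega(Y))$ and accept with probability $\prod_{i\le J}(b-\hat u_i)/(2b)$.

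This product has mean $e^{-b\omega-u}$. Hence $Y$ is accepted with probability $c'\rho e^{2\omega-u}(Y)$, whose average under $\nu$ is at least $1/C_*$. The number of calls in one trial has a uniform exponential tail, because $e^{-\omega}\exp(2b\omega(e^s-1))\le1$ for small $s>0$. Repeating until acceptance gives the sampler.

For its output $Y$, the variable $e^{-2\omega(Y)}$ has mean $1/Z(u)\in[1/C_*,1]$. So (b) gives a routine for $Z(u)$. Finally, the required integral equals $Z(u)\,\mathbb E[f(\cdot,Y)\,\omega(Y)^\ell e^{-2\omega(Y)}]$. ∎

### B.3 The Warm Start

Under Assumption 2, we use the standard consequences of $\alpha$-displacement convexity [CMV03; AGS08, Lemma 2.4.13]:

$$\frac\alpha2\,\mathcal W_2^2(\mu,\pi)\le\mathcal E(\mu)-\mathcal E(\pi)\le\frac1{2\alpha}\int\Big\|\nabla\log\frac\mu{\pi_\mu}\Big\|^2d\mu.\tag{B.2}$$

Smoothness of $W$ also gives

$$\|\nabla w(\mu-\mu')\|\le\beta\,\mathcal W_1(\mu,\mu'),\qquad |w[\mu-\mu']|\le\beta\,\mathcal W_1^2(\mu,\mu').\tag{B.3}$$

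Let $\lambda=B$ under Assumption 1 and $\lambda=\kappa$ under Assumption 2. With $\gamma=1/(2\lambda)$, define

$$\mu_0=\Gamma(0),\qquad\mu_{k+1}=(1-\gamma)\mu_k+\gamma\pi_{\mu_k},\qquad u_k=w\mu_k.$$

Then $u_{k+1}=(1-\gamma)u_k+\gamma\,w\Gamma(u_k)$. By Lemma 11, $u_k/\omega$ has a routine of width at most $k+1$, with constants depending on $k$ and the parameters.

**Lemma 12.** Let $a\in(0,1)$. Take $K=\lceil CB\log(B/a)\rceil$ under Assumption 1 and $K=\lceil C\kappa^3\log(B/a)\rceil$ under Assumption 2. Then $\hat\pi=\Gamma(u_K)$ and $\delta=\log(d\hat\pi/d\pi)$ satisfy $|\delta|\le a\omega$.

**Proof.** Write $\Delta(\mu)=\mathcal E(\mu)-\mathcal E(\pi)$ and $H(\mu)=\mathsf{KL}(\mu\|\pi_\mu)$. Expanding the quadratic term gives

$$\mathcal E(\xi)-\mathcal E(\mu)=\mathsf{KL}(\xi\|\pi_\mu)-H(\mu)+\tfrac12w[\xi-\mu].\tag{B.4}$$

We have $|w[\pi_\mu-\mu]|\le2\lambda H(\mu)$. In the first setting this is Pinsker's inequality. In the second it follows from (B.3) and Talagrand's inequality $\mathcal W_2^2(\mu,\pi_\mu)\le\frac2\alpha H(\mu)$. By (B.4) and convexity of $\mathsf{KL}$,

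$$\Delta(\mu_{k+1})-\Delta(\mu_k)\le(-\gamma+\gamma^2\lambda)\,H(\mu_k)=-\frac{H(\mu_k)}{4\lambda}.$$

*Under Assumption 1*, (B.4) and positive semidefiniteness give $\mathsf{KL}(\mu\|\pi)\le\Delta(\mu)\le H(\mu)$. So $\Delta(\mu_k)$ contracts by a factor $1-1/(4B)$ in each step. Initially, $H(\mu_0)\le2B$.

*Under Assumption 2*, (B.4) gives $\mathcal E(\mu)-\mathcal E(\pi_\mu)\le(1+\kappa)H(\mu)$. Applying (B.2) to $\pi_\mu$ and using (B.3),

$$\Delta(\pi_\mu)\le\frac{\beta^2}{2\alpha}\,\mathcal W_1^2(\mu,\pi_\mu)\le\kappa^2H(\mu).$$

Hence $\Delta\le3\kappa^2H$, and the contraction factor is $1-1/(12\kappa^3)$. Initially, the log-Sobolev inequality for $\pi_{\mu_0}$ gives $H(\mu_0)\le\frac{\beta^2}{2\alpha}\int\|y\|^2d\mu_0\le\kappa^2d/2$.

In both settings, $|u_k-w\pi|\le B\sqrt{2\Delta(\mu_k)}\,\omega$. This follows from Pinsker's inequality in the first, and from (B.2), (B.3) and $w(0,\cdot)=0$ in the second. Our choice of $K$ therefore gives $|u_K-w\pi|\le ca\,\omega$, with $c$ as small as we wish. Finally,

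$$\delta=w\pi-u_K-\log\int e^{w\pi-u_K}\,d\pi,$$

and the last term has modulus at most $Cca$ by (B.1). ∎

### B.4 Linearization

Let $\bar w$ be the kernel $w$ centered in each variable under $\hat\pi$. Let $L$ be its integral operator on $L^2(\hat\pi)$, and let $\Pi f=\int f\,d\hat\pi$. The operator $L$ is self-adjoint and $L\Pi=0$.

**Lemma 13.** There is $\Lambda=CB$ such that, whenever $a\le cB^{-2}$, we have $|\bar w(x,y)|\le\Lambda\,\omega(x)\omega(y)$ and the spectrum of $I+L$ lies in $[1/\Lambda,\Lambda]$.

**Proof.** By (B.1) and Lemma 12, $\int e^{3\omega}d\hat\pi\le C$. This gives both upper bounds. For the lower bound, we first claim that

$$w[g\pi]\ge-(1-1/B)\,\|g\|_{L^2(\pi)}^2\qquad\text{whenever }\textstyle\int g\,d\pi=0.\tag{B.5}$$

This is immediate under Assumption 1. Under Assumption 2, take $g$ bounded and apply (B.2) and (B.3) to $(1+sg)\pi$. As $s\to0$, they give $\|g\|^2+w[g\pi]\ge|w[g\pi]|/\kappa$. Since $B\ge1+\kappa$, (B.5) follows, and it extends to all $g$ by density.

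Now let $f\in L^2(\hat\pi)$ have mean zero and norm one. The function $fe^{\delta/2}$ has norm one in $L^2(\pi)$. Let $g$ be its centering under $\pi$, so that $\|g\|_{L^2(\pi)}\le1$. By Cauchy–Schwarz,

$$\int\omega\,|f|\,|e^{-\delta/2}-1|\,d\hat\pi\le Ca.$$

This also bounds the centering constant, so $\int\omega\,d|g\pi-f\hat\pi|\le Ca$. Therefore

$$\langle f,Lf\rangle=w[f\hat\pi]\ge w[g\pi]-CBa\ge-1+\frac1{2B}.$$

On constant functions, $I+L$ is the identity. ∎

### B.5 Proof of Proposition 3

Take $a=c\Lambda^{-8}$ with $c$ small. Then $K\le CN_0$ in Lemma 12.

**An equation for $\delta$.** Let $\bar r$ be the centering of $w\hat\pi-u_K$ under $\hat\pi$, and let $Q=e^{-\delta}-1+\delta$. Since $\pi=e^{-\delta}\hat\pi$ is a probability measure, $\Pi\delta=\Pi Q$. Centering the identity $\delta=w\pi-u_K+\text{const}$ gives $\delta-\Pi\delta=\bar r+L(e^{-\delta}-1)$. Thus, pointwise,

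$$(I+L)\,\delta=\bar r+(L+\Pi)\,Q.\tag{B.6}$$

**Preconditioning.** For an integer $j$, set

$$g(z)=\Big(1-\frac{1+z}\Lambda\Big)^j,\qquad P_1(z)=-\frac{1+zg(z)}{1+z},\qquad P(z)=1+zP_1(z).$$

These are polynomials because $g(-1)=1$, and $(1+z)P(z)=1-z^2g(z)$. On the spectrum of $L$, we have $|g|\le e^{-j/\Lambda^2}$ and $|P_1|\le2\Lambda^2$. Applying $P(L)$ to (B.6) gives

$$\delta=P(L)\bar r+R\delta+AQ,\qquad R=L^2g(L),\qquad A=\Pi+L+L^2P_1(L).\tag{B.7}$$

For any polynomial $F$, the kernel of $L^2F(L)$ is $\langle\bar w(x,\cdot),F(L)\bar w(\cdot,y)\rangle$. Its modulus is at most $C\Lambda^2\|F(L)\|\,\omega(x)\omega(y)$. So for $j$ large enough in terms of $\Lambda$,

$$|R(x,y)|\le a\,\omega(x)\omega(y),\qquad|A(x,y)|\le C\Lambda^4\omega(x)\omega(y).$$

**The expansion.** Put $\hat Z=\int e^{2\omega}d\hat\pi\le C$, $\hat\nu=e^{2\omega}\hat\pi/\hat Z$ and $\eta=\delta/(\sqrt a\,\omega)$. Then $|\eta|\le\sqrt a$, and the first identity in (3.1) holds. In (B.7), expand $Q=\sum_{k\ge2}(-\delta)^k/k!$, a series dominated by $e^{a\omega}$. This gives the second identity, with

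$$c_0(x,y)=\frac{P(L)\bar r\,(x)}{\sqrt a\,\omega(x)},\qquad c_1(x,y)=\frac{\hat Z\,R(x,y)}{\omega(x)\omega(y)}\,\omega(y)^2e^{-2\omega(y)},$$

and, for $k\ge2$,

$$\frac{c_k(x,y)}{p_k}=\underbrace{\frac{\sqrt a\,\hat Z\,A(x,y)}{p_2\,\omega(x)\omega(y)}}_{\tilde A(x,y)}\cdot(-4\sqrt a)^{k-2}\,\frac{\omega(y)^{k+1}e^{-2\omega(y)}}{k!}.$$

By the choice of $a$, both $|c_1/p_1|$ and $|\tilde A|$ are at most $1/2$. The factor multiplying $\tilde A$ is known and has modulus at most $1$. Solving (3.1) for $c_0$ gives $|c_0|\le2\sqrt a\le p_0/2$.

**The routines.** Lemma 11 provides a sampler for $\hat\nu$. It also provides routines for $\hat Z$, $\bar r/\omega$ and $\tilde w(x,y)=\bar w(x,y)/(\omega(x)\omega(y))$. All have width at most $K+C$.

For $i\ge1$, take $z_0=x$, $z_i=y$ and independent $z_1,\dots,z_{i-1}\sim\hat\nu$. The kernel of $L^i$ satisfies

$$\frac{L^i(x,y)}{\omega(x)\omega(y)}=\mathbb E\Big[\prod_{l=1}^{i}\tilde w(z_{l-1},z_l)\prod_{l=1}^{i-1}\hat Z\,\omega(z_l)^2e^{-2\omega(z_l)}\Big].$$

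This product can be estimated while keeping only two consecutive intermediate points live. Its width is therefore at most $K+C$, *independently of $i$*.

By Lemma 11(a) and (c), the three functions $c_0/p_0$, $c_1/p_1$ and $\tilde A$ have routines of width at most $K+C$. Each function has modulus at most $1/2$, so Lemma 11(b) with $F(t)=t$ makes the outputs $\pm1$. The routine for $\tilde A$ serves every $k\ge2$, which gives uniformity in $k$. ∎

## C Analysis of the Hard Instances

**Proof of Lemma 4.** Fix the player's internal randomness and a transcript of finite length. These determine the site $v_j$ of the $j$th particle, and the set $S_j$ of vertices of $T$ occupied just after its creation. Take $r_j$ from Lemma 2, and let $E_j$ be the edge set of the path from $o$ to $r_j$. For every $j$, flip the spins of particle $j$ on the edges in $E_j$.

Since $v_j\ne r_j$, the number of flipped spins of particle $j$ is odd exactly when $v_j=o$. The flip is thus a bijection between the spin assignments satisfying (3.2) for $\tau=1$ and those satisfying it for $\tau=-1$.

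Suppose that particle $i$, at a vertex of $T$, is still live when particle $j>i$ is created. Then $v_i\in S_l\cap S_{l+1}$ for $i\le l<j$, so the path from $r_l$ to $r_{l+1}$ avoids $v_i$. That path has edge set $E_l\triangle E_{l+1}$. Hence $E_i$ and $E_j$ agree on all edges at $v_i$, and every revealed product is unchanged.

The probability of the transcript is the probability of its sites, multiplied by the fraction of admissible spin assignments consistent with it. Both factors are the same for the two values of $\tau$. ∎

**Proof of Lemma 5.** Let $\nu$ be the standard Gaussian. With $x_1=x$, define

$$\psi^\tau_t(x)=\sum_{k\ge1}\frac{(-t)^{k-1}}{(k-1)!}\sum_{F\text{ tree on }[k]}\int\prod_{ij\in F}G^\tau(x_i,x_j)\,\nu(dx_2)\cdots\nu(dx_k),$$

and put $Z^\tau(t)=\int\psi^\tau_t\,d\nu$. By Cayley's formula and $|G^\tau|\le4$, the coefficient of $t^j$ has modulus at most $(4e)^j\le11^j$.

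Removing the vertex $1$ and applying the exponential formula gives $\psi_t^\tau=\exp(-t\,G^\tau(\psi_t^\tau\nu))$ for $0\le t<1/11$. Thus $\psi^\tau_t\nu/Z^\tau(t)$ solves (1.1) for $\theta=tZ^\tau(t)$. Since $\psi_t^\tau=1$ on $\mathsf{Idle}$, this solution gives that set the mass $\nu(\mathsf{Idle})/Z^\tau(t)$.

**One coefficient.** Let $f=Z^+-Z^-$. Its coefficient of $t^{n-1}$ involves $n$ points. Condition on their sites.

If some vertex of $T$ is unoccupied, flip all spins along the path from $o$ to that vertex. This exchanges the two constraints (3.2) at the occupied sites and preserves the integrand. Such assignments contribute nothing to $f$.

Otherwise the sites form one of the $n!$ bijections onto $T$, and only the corresponding copy $F$ of $T$ contributes. By (3.2), its integrand is $\tau\prod_v\chi(x_v)^{\deg v}$. The coefficient therefore has modulus

$$2n\,q^{-n}\prod_v\mathbb E\,\chi^{\deg v}\ge(4q)^{-n}.$$

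**From a coefficient to a value.** A polynomial of degree at most $\ell$ that is bounded by $1$ on $[0,1]$ has coefficients of modulus at most $6^\ell$. Indeed, Bernstein's growth inequality bounds it by $(3+\sqrt8)^\ell$ on the unit circle.

Let $t_1=10^{-5}/(qD)$. Apply this fact to the Taylor polynomial of degree $2n$ of $f(t_1\,\cdot)$, and bound the remainder by a geometric series. We obtain

$$\max_{[0,t_1]}|f|\ge\Big(\frac{t_1}{144q}\Big)^n-2\,(121t_1^2)^n\ge\frac12\Big(\frac{t_1}{144q}\Big)^n.$$

**Matching the interaction strengths.** Let $t$ attain this maximum, and set $\theta=tZ^+(t)$. On $[0,2t_1]$ we have $|Z^\pm-1|\le10^{-3}$ and $|(Z^\pm)'|\le12$. Hence $\theta\le2t_1\le1/(16D)$, and some $t'\in[0,2t]$ satisfies $t'Z^-(t')=\theta$.

Put $\zeta=|1/Z^+(t)-1/Z^-(t')|$. Then $|t-t'|=\theta\zeta$, so

$$|f(t)|\le|Z^+(t)-Z^-(t')|+12\,\theta\zeta\le2\zeta.$$

Since $\nu(\mathsf{Idle})\ge1/2$, the two masses differ by at least $\zeta/2\ge\frac18\big(t_1/(144q)\big)^n$. The claimed bound follows from $n\le3^{N+1}$ and $\log q\le CN$. Finally, the functions $Z^\pm$ depend only on $N$ and the law of $\chi$. ∎

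## D Sampling Guarantees and Lower Bounds

### D.1 Proof of Theorem 6

The Galton–Watson tree is subcritical, so its size has an exponential tail with universal constants. The law of $\hat\eta_i\in[-1,1]$ does not depend on the order of the sweep.

Conditioning on the offspring number and the point of the root shows that $x\mapsto\mathbb E[\hat\eta_i\mid X=x]$ solves the second equation in (3.1). On functions bounded by $1$, the right side of that equation is a contraction in the supremum norm, with constant at most $\sum_kkp_k=1/3$. Hence $\mathbb E[\hat\eta_i\mid X]=\eta(X)$.

Given $X$, a trial therefore accepts with probability

$$e^{-\omega}\exp\Big(2\omega\Big(\frac{1-\sqrt a\,\eta}2-1\Big)\Big)=e^{-2\omega-\sqrt a\,\omega\eta}.$$

By (3.1), the output of the untruncated algorithm has law $\pi$, and each trial succeeds with probability $1/\hat Z\ge1/C$.

One trial generates on average at most $\sup2\omega e^{-\omega}\le1$ trees. The expected total number of trees is thus at most $C$. So, with probability at least $1-\varepsilon/2$, no tree has more than $s=C\log(1/\varepsilon)$ vertices. As in the proof of Lemma 11, the total cost has an exponential tail. It is at most $C_*\log(1/\varepsilon)$ with probability at least $1-\varepsilon/2$.

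If either limit is about to be exceeded, delete all points and output a draw from the reference law $\nu$ of §B.1. This changes the output law by at most $\varepsilon$. The live points consist of $X$, at most $\log_3s+2$ points of the sweep, and at most $CN_0$ points inside a single routine or sampler. This proves both bounds.

All draws are ultimately from $\nu$. If $V$ is $\beta$-smooth, the density of $\nu$ is at most $(\beta/2\pi)^{d/2}$, so the method is $\beta^{-1}$-diffuse. ∎

### D.2 Proof of Theorem 7(i)

Let $(r,\vartheta)$ be the polar coordinates of $(x_1,x_2)$. Divide the circle into $8q$ equal arcs, one for each label, and set

$$\chi(x)=\chi_1(r)\,\chi_2(8q\vartheta/2\pi).$$

Both cutoffs are smooth with values in $[0,1]$. The first vanishes on $[0,\frac14]$ and equals $1$ on $[\frac12,\infty)$. The second is $1$-periodic, vanishes near the integers, and equals $1$ on $[\frac14,\frac34]$. This is a labelling with $D=Cq^2$.

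Under every centered isotropic Gaussian, the label is uniform and independent of $(\|x\|,\chi(x))$. All observations of a coordinate-free method are functions of these two numbers and of the information revealed in the label game. The method is therefore a player, and the site of its output is part of the transcript.

By Lemma 4, the output lies in $\mathsf{Idle}$ with the same probability for $\theta G^+$ and $\theta G^-$. Lemma 5 then gives $2\varepsilon\ge\exp(-CN3^N)$, which is the first claim. The bound on $N$ is trivial if $3^N>\log(1/\varepsilon)$. Otherwise $N\le\log\log(1/\varepsilon)$, and the bound follows by taking logarithms twice. ∎

### D.3 Proof of Theorem 7(ii)

We may assume that $3^N\le\log(1/\varepsilon)$. Write $8q=2^m$. Then $2^m\le48\cdot3^N\le1/\varepsilon$, so $m\le d$. Also $N\le\log d$. Identify labels with $\{\pm1\}^m$, with the first $m-3$ coordinates giving the site.

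**A random labelling.** Partition $\mathbb R^d$ into cubes along the grid $\ell\mathbb Z^d$, where $\ell=\sqrt h/8$. Sign changes of the first $m$ coordinates act freely on the cubes. For each orbit $O$, choose an independent uniform $H_O\in\{\pm1\}^m$. Label a cube in $O$ by the coordinatewise product of $H_O$ with the signs of the first $m$ coordinates of its center.

Set $\chi(x)=\prod_{i\le d}\chi_3(x_i/\ell)$. Here $\chi_3$ is a smooth, even, $1$-periodic cutoff that vanishes near $\mathbb Z$ and equals $1$ at distance at least $1/(8d)$ from $\mathbb Z$. We choose it with $|\chi_3'|^2+|\chi_3''|\le Cd^2$.

Under the standard Gaussian, $x_i/\ell$ modulo $1$ has density at most $2$, so $\mathbb P(\chi=1)\ge1/2$. By sign symmetry, the label is uniform and independent of $\chi$ for *every* $H$. We thus have a labelling with $D=Cd^3/h$. The quantities $\theta$ and $\pi^\pm(\mathsf{Idle})$ in Lemma 5 do not depend on $H$.

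**Reduction to the label game.** An orbit has volume at most $(2\ell)^d=4^{-d}h^{d/2}$. The probability that two draws fall in the same orbit is therefore at most $M^24^{-d}\le\varepsilon$. Until this happens, a run with random $H$ can be coupled with an ideal run in which each draw receives a fresh uniform label.

In the ideal run, all derivatives of $W$ at a permitted pair are determined by the two positions, their sites and the revealed spin products. The ideal run is thus a player in the label game.

If the output lies in an unvisited orbit, its site is uniform and independent of the transcript. If it lies in a visited orbit, its site is obtained from a revealed site by known sign changes. By Lemma 4 and the coupling, the probabilities of an idle output for $\tau=\pm1$, averaged over $H$, differ by at most $2\varepsilon$.

The method has error at most $\varepsilon$ for each $H$ and each $\tau$. Lemma 5 therefore gives

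$$4\varepsilon\ge|\pi^+(\mathsf{Idle})-\pi^-(\mathsf{Idle})|\ge\exp\big(-C3^N\log(d/h)\big).$$

Taking logarithms twice completes the proof. ∎
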